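# Fast Training of Structured SVMs Requires Storing the Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft-constraint method of Meshi, Srebro and Hazan (2015) trains an LP-relaxed structured SVM using only per-factor maximization oracles. For $M$ examples, regularization $\lambda$ and accuracy $\epsilon$, it makes $O(1/(\lambda\epsilon)+M/\epsilon^2)$ oracle calls, up to scale parameters. It also stores dual decomposition messages for every example. We show that this storage is necessary when the factors are black boxes of polynomially large arity. Suppose that $1/(\lambda\epsilon)$ lies between a large constant times $M$ and $M/\epsilon^2$. Then any randomized algorithm with less than a small constant number of bits per message needs $\Omega(\sqrt{M/\lambda}\,\epsilon^{-5/2})$ calls in the worst case, even with two factors per example. We match this bound with an algorithm that keeps a history of weight vectors and the messages of just one example. Thus, when messages dominate the memory, room for a small constant fraction of them is no better than room for those of a single example.

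## 1 Introduction

Training a structured predictor involves an inference problem for every example. When inference is intractable it is often replaced by a linear programming (LP) relaxation. In the dual of this LP, each factor is maximized separately, and *messages* push the factors towards agreement. Fast trainers do not solve the LP anew after each change of the weights. They save each example's messages and improve them a little at every visit.

Meshi, Srebro and Hazan (2015) give a guarantee for this strategy. They replace the agreement constraints by a quadratic penalty and apply block-coordinate Frank-Wolfe (BCFW). Let $K\propto 1/(\lambda\epsilon)$ be the number of steps needed for learning with exact inference, and let $N\propto1/\epsilon^2$ be the number of subgradient steps needed for one inference problem. Their Corollary 5.3 has the form $K+MN$. The two costs add, as if inference were run only once per example.

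The price is memory. The messages are not part of the learned model, and with high-order factors they can be far larger than it. For smooth finite sums, the per-example storage of dual methods can be removed without slowing convergence (Johnson and Zhang, 2013). It is natural to hope for the same here.

In this work we show that no such improvement exists, and we determine what saving the memory costs. Consider binary labels and two factors per example, accessed only through their oracles. Let each example have $\Theta(\nu)$ messages, with $\nu$ at least a large polynomial in $M$ and $N$, and let $K$ lie between a large constant times $M$ and $MN$. On the class of training sets specified in Corollary 5.2, the worst-case cost is as follows.

| Memory in bits | Oracle calls |
|---|---|
| at least $\mathrm{const}\cdot M\nu\log(MN)$ | $O(MN)$ |
| from $\mathrm{const}\cdot\nu\log(MN)$ up to a small constant times $M\nu$ | $\Theta(N\sqrt{MK})$ |

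The first row is the rate of the soft-constraint method. Both bounds in the second row are new. For fixed $\lambda$, the exponent of $1/\epsilon$ rises from $2$ to $5/2$.

## 2 Related Work

Interleaving message updates with weight updates was proposed by Meshi et al. (2010), Hazan and Urtasun (2010) and Komodakis (2011). These methods, like that of Meshi et al. (2015), retain messages for all examples. The BCFW algorithm of Lacoste-Julien et al. (2013) retains none, but it solves a whole inference problem in each of its $O(K)$ steps. At $N$ calls per problem this gives the product $KN\propto1/(\lambda\epsilon^3)$. We know of no earlier memory lower bound for structured SVM training.

Woodworth and Srebro (2019) asked how memory affects the oracle complexity of convex optimization. Marsden et al. (2022) proved the first superlinear memory bound. Stronger tradeoffs were obtained by Blanchard et al. (2023), Chen and Peng (2023), Blanchard (2024), Menart et al. (2026), and Yu and Blanchard (2026). These works concern a single function or set, and ask how much memory is needed to compete with cutting-plane methods. Our benchmark already uses nearly linear memory, and the question is whether auxiliary variables, which are never output, must be stored at all.

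Our lower bound borrows several ideas. Hidden directions that are revealed in a fixed order go back to Nemirovski (1994). Woodworth and Srebro (2016) spread such chains over a finite sum, and the quantity $\sqrt{MK}$ appears in their bounds for proximal oracles. Marsden et al. (2022) protect a chain with a barrier that must be relearned repeatedly. Splitting a computation into segments is due to Borodin and Cook (1982), and one term in our construction resembles the wall function of Bubeck et al. (2019). Two further difficulties arise here. Arbitrary messages can force a factor oracle to return any chosen label. Also, the instances must remain easy for the soft-constraint method.

Our algorithm combines gradient sliding (Lan, 2016) with a randomized primal-dual update in the style of Defazio (2016) and Song et al. (2021). Grudzień et al. (2023) use a related combination for smooth federated learning. Recomputing a state instead of storing it is familiar from automatic differentiation (Griewank, 1992).

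## 3 Problem Formulation

Each training example $(x^{(m)},y^{(m)})$ has a factor graph with variables $i$ and factors $c$. We call both kinds of node *blocks* and denote them by $\alpha$. A block has the loss-augmented score
$$\theta^{(m)}_\alpha(y_\alpha;w)=w^\top\psi^{(m)}_\alpha(y_\alpha)+\Delta_\alpha(y_\alpha,y^{(m)}_\alpha).$$
The feature difference $\psi^{(m)}_\alpha\in\mathbb R^d$ and the loss $\Delta_\alpha\ge0$ both vanish at the true label. The relaxed training problem is to minimize
$$g(w,\delta)=\frac\lambda2\|w\|^2+\frac1M\sum_m\sigma_m(w,\delta^{(m)}),\tag{1}$$
where
$$\sigma_m(w,\delta)=\sum_i\max_{y_i}\Big(\theta^{(m)}_i(y_i;w)+\sum_{c\ni i}\delta_{ci}(y_i)\Big)+\sum_c\max_{y_c}\Big(\theta^{(m)}_c(y_c;w)-\sum_{i\in c}\delta_{ci}(y_i)\Big).$$
Let $g^*$ be the optimal value. Only the weights are used for prediction, so we judge an output $w$ by $\Phi(w)=\min_\delta g(w,\delta)$. We also write $\ell_m(w)=\min_\delta\sigma_m(w,\delta)$.

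The factor graphs are known, but features and losses are available only through a *factor oracle*. A call specifies $m$, $\alpha$, a vector $w$ with $\|w\|\le B$, and arbitrary unary terms $\vartheta_i$. The oracle returns the lexicographically first maximizer of $\theta_\alpha^{(m)}(y_\alpha;w)+\sum_{i\in\alpha}\vartheta_i(y_i)$, together with its feature vector and loss.

In each example, every variable has at most $Y$ states, and there are at most $\nu$ pairs $(c,i)$ with $i\in c$. So $\delta^{(m)}$ has at most $Y\nu$ entries. At most $q$ designated blocks have nonzero scores, and the other blocks need no oracle. Given a target accuracy $\epsilon$, we assume the following.

* **(A1)** In every example, $\sum_\alpha\max\|\psi^{(m)}_\alpha\|\le R$ and $\sum_\alpha\max\Delta_\alpha(\cdot,y_\alpha^{(m)})\le H$.
* **(A2)** Some $(w^\circ,\delta^\circ)$ satisfies $g(w^\circ,\delta^\circ)\le g^*+\epsilon/4$ and $\nu\|\delta^{\circ(m)}\|^2\le H^2$ for all $m$.

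Assumption (A2) takes the place of the worst-case message bound $h$ of Meshi et al. (2015). The radius $B$ may be any number with $B\ge7R/\lambda$. Finally, set
$$K=\frac{R^2}{\lambda\epsilon},\qquad N=\frac{H^2}{\epsilon^2}.$$

**Proposition 3.1** (after Meshi et al., 2015). *Assume (A1), (A2) and $N\ge1$, and run soft-constraint BCFW with penalty parameter $\rho=\epsilon\nu/(2MH^2)$. Within $O(q(K+MN))$ expected oracle calls it produces an iterate $w$ with $\mathbb E\,\Phi(w)\le g^*+\epsilon$.*

This is their analysis expressed in our parameters, and Appendix A gives the translation. Throughout the run, the method stores the messages of all $M$ examples.

## 4 Learning with Bounded Memory

In this section we ask whether any algorithm can match Proposition 3.1 with less storage. An *$S$-bit trainer* carries a state in $\{0,1\}^S$ from one oracle call to the next. Each query is a function of the state, and the next state is a function of the state and the answer. These functions may depend on the time step and on a random string of unlimited length, and they may take unlimited computation. The output $\hat w$ may depend on the entire transcript, so the trainer is not charged for holding its answer.

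### 4.1 Analysis

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge C_0M$, $N\ge C_0$ and $n\ge C_0\,NMK\ln(NMK)$. Consider training sets that satisfy (A1) and (A2) with $Y=q=2$ and $\nu=3n$, in a suitable dimension $d$ that is polynomial in $M,K,\ln N,B\lambda/R$ and independent of $n$. For every trainer that uses at most $c_0M\nu$ bits and at most $c_0N\sqrt{MK}$ oracle calls, there is such a training set on which*
$$\Pr\big[\Phi(\hat w)>g^*+3\epsilon\big]\ge9/10.$$

The proof is in Appendix B. A truncation argument gives the same bound in expectation.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that a trainer with at most $c_0M\nu$ bits guarantees $\mathbb E\,\Phi(\hat w)\le g^*+\epsilon$. Then its worst-case expected number of calls is*
$$\Omega\big(N\sqrt{MK}\big)=\Omega\Big(\frac{H^2R\sqrt M}{\sqrt\lambda\,\epsilon^{5/2}}\Big).$$

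*Proof.* Suppose the expected number of calls is always at most $c_0N\sqrt{MK}/4$. Stop the trainer after $c_0N\sqrt{MK}$ calls. By Markov's inequality, its error then exceeds $3\epsilon$ with probability at most $1/4+1/3<9/10$, contradicting Theorem 4.1. ∎

For $K\le MN$ this exceeds the rate of Proposition 3.1 by a factor of order $\sqrt{K/M}$, which reaches $H/\epsilon$ at $K=MN$. Since $d$ does not grow with $n$, the bound holds even when the memory could contain every feature vector ever returned.

The construction has three parts.

1. Good weights consist of about $\sqrt{K/M}$ layers of $M$ hidden directions, one per example. A layer stays invisible until a constant fraction of the previous layer has been found.
2. An example reveals its next direction only when the messages suppress about $N$ sets of decoy labels at once. Finding such messages takes about $N$ calls, and remembering them takes about $n$ bits.
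3. The linear pieces of the score are placed at random labels, with later pieces much rarer than earlier ones. This prevents large messages from exposing a later piece prematurely.

A trainer with too little memory therefore pays about $MN$ calls for every layer.

## 5 Algorithm

In this section we show that the bound is attained while holding the messages of only one example. The idea is to switch examples rarely, and to rebuild an example's messages at each switch by repeating its earlier oracle calls.

Let $A_t=t(t+1)/2$ and $\tau_t=2/(\lambda t)$. Maximizing every block of example $m$ takes at most $q$ calls and yields a subgradient $(\psi,\chi)$ of $\sigma_m$. Here $\psi$ is the sum of the returned features. The entry $\chi_{ci}$ is the indicator of the state chosen by variable $i$, minus the indicator of the state chosen for $i$ by factor $c$. Hence $\|\psi\|\le R$ and $\|\chi\|^2\le2\nu$.

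---
**Algorithm 1** Training with replayed messages (parameters $V,J,\zeta$)

1. Set $\Gamma=0$ and $s_1=\dots=s_M=0$ in $\mathbb R^d$. Let $\bar s$ denote the current mean of the $s_m$.
2. For $t=1,\dots,V$:
   * (a) Set $w_t=-(\Gamma+t\bar s)/(\lambda A_t)$.
   * (b) Draw $m=m_t$ uniformly, and record $m_t$ and $o_t=w_t+\tau_ts_m$.
   * (c) Set $\delta=0$. For each $t'<t$ with $m_{t'}=m$, in order, run Visit$(t')$.
   * (d) Let $(\bar z,\bar\psi)=$ Visit$(t)$, and discard $\delta$.
   * (e) Set $\Gamma\leftarrow\Gamma+t(\bar s+\bar\psi-s_m)$, and then $s_m\leftarrow s_m+(w_t-\bar z)/(2\tau_t)$.
3. Return $\bar w=\sum_t t\,w_t/A_V$.

**Visit$(t)$**, which modifies $\delta$:

1. Set $\bar\psi_0=0$.
2. For $j=1,\dots,J$:
   * (a) Set $z_j=o_t-\tau_t\bar\psi_{j-1}$, and obtain the subgradient $(\psi_j,\chi_j)$ of $\sigma_{m_t}$ at $(z_j,\delta)$.
   * (b) Set $\delta\leftarrow\delta-\zeta\,(tj/A_J)\,\chi_j$ and $\bar\psi_j=\sum_{i\le j}i\psi_i/A_j$.
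3. Return $\bar z=\sum_jjz_j/A_J$ and $\bar\psi=\bar\psi_J$.

---

All maximizations are deterministic, so step 2(c) restores exactly the messages left by the previous visit to $m$. With enough memory, one can store those messages and skip the step.

### 5.1 Convergence Rate

**Theorem 5.1.** *Assume (A1) and (A2), and let $\zeta=\frac{H}{2\nu}\sqrt{MJ/V^3}$. Then Algorithm 1 queries only weights of norm at most $7R/\lambda$, and*
$$\mathbb E\,\Phi(\bar w)\le g^*+\frac\epsilon4+\frac{12MR^2}{\lambda V^2}+\frac{32R^2}{\lambda VJ}+4H\sqrt{\frac M{VJ}}.$$
*Its expected number of oracle calls is at most $qVJ(1+V/M)$. In particular, if $M\le K\le MN$, it reaches expected error $\epsilon$ with $O(qN\sqrt{MK})$ expected calls.*

The proof is in Appendix C. Besides one message vector, the algorithm keeps $O(V+M)$ vectors in $\mathbb R^d$. Counting bits (Appendix D) and applying Corollary 4.2 gives the tradeoff.

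**Corollary 5.2.** *Let $C_0M\le K\le MN$ and $B=7R/\lambda$. Consider the training sets of Theorem 4.1, with feature coordinates restricted to a suitable known set of at most $16$ values. Let $\nu=3n$ be at least a sufficiently large polynomial in $M$ and $N$. Let $T^*(S)$ be the smallest worst-case expected number of calls of an $S$-bit trainer with expected error at most $\epsilon$. Then, for an absolute constant $C_1$,*
$$T^*(S)=\begin{cases}\Theta(N\sqrt{MK})&\text{if }\ C_1\nu\ln(MN)\le S\le c_0M\nu,\\ O(MN)&\text{if }\ S\ge C_1M\nu\ln(MN).\end{cases}$$

The first range is nonempty once $M\ge(C_1/c_0)\ln(MN)$. Across that range, additional memory changes the cost by only a constant factor.

## 6 Conclusion and Future Work

For black-box factors of large arity, the soft-constraint method stores the right amount of information for its rate, up to numerical precision. In the parameter range of Corollary 5.2, giving up that storage multiplies the cost by $\sqrt{K/M}$, and replaying the messages shows that no larger factor is necessary.

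Three questions remain. First, our hard factors and their losses have exponentially long descriptions. The theorem does not cover pairwise models with small tables, or a known loss such as the Hamming loss. Second, some trainers use max-marginal oracles, which return more information per call than ours. Third, Algorithm 1 keeps $O(\sqrt{MK})$ weight vectors, and we do not know whether a constant number would suffice.

## References

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*, 2024.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In *COLT*, 2023.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2), 1982.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

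X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. In *FOCS*, 2023.

A. Defazio. A simple practical accelerated method for finite sums. In *NIPS*, 2016.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1), 1992.

M. Grudzień, G. Malinovsky, and P. Richtárik. Can 5th generation local training methods support client sampling? Yes! In *AISTATS*, 2023.

T. Hazan and R. Urtasun. A primal-dual message-passing algorithm for approximated large scale structured prediction. In *NIPS*, 2010.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

N. Komodakis. Efficient training for pairwise or higher order CRFs via dual decomposition. In *CVPR*, 2011.

S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013.

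G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

O. Meshi, D. Sontag, T. Jaakkola, and A. Globerson. Learning efficiently with approximate inference via dual losses. In *ICML*, 2010.

O. Meshi, N. Srebro, and T. Hazan. Efficient training of structured SVMs via soft constraints. In *AISTATS*, 2015.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

C. Song, S. J. Wright, and J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. In *ICML*, 2021.

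B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*, 2019.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

# Supplementary Material

## A Rate of the Soft-Constraint Method

The method runs BCFW on the dual of $g_\rho=g+\frac\rho2\|\delta\|^2$. By (A2) and the choice of $\rho$, we have $\min g_\rho\le g^*+\epsilon/2$. Since $\Phi(w)\le g_\rho(w,\delta)$, a duality gap of $\epsilon/2$ suffices. All weight iterates have norm at most $R/\lambda$.

We use Theorem 2 of Lacoste-Julien et al. (2013), in the form of Theorem 5.1 of Meshi et al. (2015). Suppose there are $n_b$ blocks in total, the sum of their curvatures is $C^\otimes$, and the initial dual error is $h_0$. Then for every $t$, some iterate $\hat t\le t$ has expected gap at most $6n_b(C^\otimes+h_0)/(t+1)$.

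The initial dual value is zero, so $h_0\le g(0,0)\le H$. Let $R_\alpha=\max\|\psi_\alpha\|$. Changing block $\alpha$ moves $w$ by at most $2R_\alpha/(\lambda M)$. It also moves $\deg(\alpha)$ of the vectors $\delta_{ci}$, each by at most $\sqrt2/(\rho M)$. The curvature of the block is therefore at most $4R_\alpha^2/(\lambda M^2)+2\deg(\alpha)/(\rho M^2)$. The degrees within an example sum to at most $2\nu$, so
$$C^\otimes\le\frac{4R^2}{\lambda M}+\frac{4\nu}{\rho M}=\frac{4R^2}{\lambda M}+\frac{8H^2}{\epsilon}.$$
An iteration calls the oracle with probability at most $Mq/n_b$. The expected number of calls is thus $O(Mq(C^\otimes+H)/\epsilon)=O(q(K+MN))$. ∎

## B Proof of Theorem 4.1

We construct a random training set and show that every fixed trainer fails on it. Throughout, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters.

### B.1 The Training Set

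Set
$$P=\Big\lfloor\tfrac1{16}\sqrt{K/M}\Big\rfloor,\qquad k=\Big\lfloor\frac N{3136}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{Mk}{128}\Big\rfloor,\qquad T=(P-1)T_0.$$
For large $C_0$ we have $P\ge2$, $T_0\ge Mk/256$ and $T=\Omega(N\sqrt{MK})$. It therefore suffices to treat trainers that make exactly $T$ calls and use $S\le Mn/2^{18}$ bits.

Rescaling the objective or the weights preserves $K$, $N$ and $B\lambda/R$. So we may assume $\epsilon=1/4$ and $\lambda=1/(32MP)$. Then $R^2\ge2P$ and $H\ge14\sqrt k$. Define
$$\kappa=\frac1{64},\quad \Lambda=2P(M+1),\quad\gamma=\frac1{16\Lambda},\quad\eta=\frac\gamma{4P},\quad L=6\sqrt k,\quad r=\Big\lfloor\frac n{8\sqrt k}\Big\rfloor,$$
$$Q=n^52^{MP},\qquad D=\big\lceil2B^2\eta^{-2}\ln\big(200MP(T+1)2^{MP}\big)\big\rceil,\qquad d=MPD.$$
All random choices below are independent.

**Directions.** Split the $d$ coordinates into $MP$ groups of size $D$. For $t\in[P]$ and $j\in[M]$, let $u_{t,j}$ have uniform entries $\pm D^{-1/2}$ on its own group and zeros elsewhere. For a weight vector $w$, write
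$$x_{t,j}=\langle u_{t,j},w\rangle,\qquad x_{t,0}=0,\qquad\bar x_t=\frac1M\sum_{j=1}^Mx_{t,j}.$$

**Pieces.** Number the triples $(t,e,j)\in[P]\times\{0,1\}\times\{0,\dots,M\}$ lexicographically by $l=1,\dots,\Lambda$. Piece $l=(t,e,j)$ of example $m$ is the affine function
$$p^{(m)}_l(w)=1-\gamma l+\sum_{s<t}(\bar x_s-x_{s,m})-e\,x_{t,m}+\kappa\,x_{t,j}.\tag{2}$$

**Addresses.** Piece $l$ of example $m$ receives a list $Z_l^{(m)}$ of $Q^{\Lambda+1-l}$ uniform points of $\{\pm1\}^n$, called its addresses. The *owner* of $z\in\{\pm1\}^n$ in example $m$ is the first piece whose list contains $z$, if there is one.

**Decoys.** Example $m$ receives uniform centers $v_{m,1},\dots,v_{m,k}\in\{\pm1\}^n$. Let $\mathcal B_m$ be the union of the Hamming balls of radius $r$ around them.

**Factors.** A label is a pair $(y,z)\in\{\pm1\}^n\times\{\pm1\}^n$. In example $m$, it *earns the bonus* if at least one of the following holds:

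* $y\in\mathcal B_m$;
* $y=\pm z$, and $z$ has an owner with $e=1$;
* $y=z=\mathbf 1$.

Variables have zero scores. The two factors have scores
$$\theta_1^{(m)}(y,z;w)=p^{(m)}_{\mathrm{owner}(z)}(w)+L\cdot\mathbb 1\{(y,z)\text{ earns the bonus}\},\qquad\theta_2(y)=L\cdot\mathbb 1\{y=\pm\mathbf 1\},$$
where the first term is zero if $z$ has no owner. The linear part of a score is its feature vector, and the constant part is its loss. The true label of example $m$ is $(y^m,\mathbf 1)$, for fixed distinct vectors $y^m\ne\pm\mathbf 1$. As the true labels are distinct, one loss function $\Delta$ serves all examples. Note that $\nu=3n$.

The total number of addresses is at most $W=2MQ^\Lambda$. Let $\beta=\exp(-n/(2^{17}k))$. We have $k\Lambda^2\le NMK$ and $\ln W=O(\Lambda^2+\Lambda\ln n)$. For large $C_0$, the assumption on $n$ therefore gives
$$\max\{T,\Lambda^2,Mk\}\le n,\qquad n^3W^22^{MP}\le\beta^{-1/2},\qquad p_0:=e^{-r^2/(2n)}\le e^{-n/(512k)}\le\beta.\tag{3}$$

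### B.2 Checking the Assumptions

Define $\pi_m=\frac{4\sqrt k}n\operatorname{sgn}\big(\sum_iv_{m,i}\big)$ coordinatewise, with $\operatorname{sgn}(0)=0$. Call the training set *regular* if the following hold for every $m$.

* **(R1)** The addresses of example $m$ are distinct and differ from $\mathbf 1$, and $y^m\notin\mathcal B_m$.
* **(R2)** For every $l$ and $f\in\mathbb R^n$, at most a fraction $2n^2/|Z_l^{(m)}|$ of the points $z$ of the cube satisfy $\langle f,z\rangle>\max_{z'\in Z^{(m)}_l}\langle f,z'\rangle$.
* **(R3)** $\langle\pi_m,v_{m,i}\rangle\ge2$ for all $i$. Moreover, $|\langle\pi_m,z\rangle|\le1/64$ for $z=\mathbf 1$ and for every address $z$ of example $m$.

**Lemma B.1.** *The training set is regular with probability $1-o(1)$.*

*Proof.* Since $r\le n/8$, (R1) fails with probability at most $2W^22^{-n}+Mk\,e^{-n/4}$.

Halfspaces cut out at most $2^{n^2}$ subsets of the cube (Muroga, 1971). A list $Z$ misses a fixed subset of density above $2n^2/|Z|$ with probability at most $e^{-2n^2}$. So (R2) fails with probability at most $M\Lambda2^{n^2}e^{-2n^2}$.

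For a sum $\Sigma$ of $k$ uniform signs, Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{k/3}$. By symmetry among the centers,
$$\mathbb E\langle\pi_m,v_{m,i}\rangle=4\,\mathbb E|\Sigma|/\sqrt k>2.3.$$
The other inner products in (R3) have mean zero. Each inner product is a sum of $n$ independent terms bounded by $4\sqrt k/n$. By Hoeffding's inequality, it deviates from its mean by more than $1/64$ with probability at most $2\beta$. A union bound and (3) complete the proof. ∎

**Lemma B.2.** *A regular training set satisfies (A1) and (A2), and $g^*\le2L+1/16$. Moreover, for every $w$,*
$$\Phi(w)\ge2L+\tfrac\lambda2\|w\|^2+\max\{0,\ \tfrac{15}{16}-\bar x_P\}.\tag{4}$$

*Proof.* The gradient of (2) has squared norm at most $(t-1)+2\le2P\le R^2$. Its constant term lies in $[15/16,1]$. So all losses are nonnegative, and their maxima sum to at most $2L+1\le H$. By (R1), the true labels have zero features and zero loss. This proves (A1).

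Evaluating all blocks at the label $(\mathbf 1,\mathbf 1)$ cancels the messages and gives $\ell_m(w)\ge2L$. Next let $z$ be an address of piece $(P,1,0)$. Bound factor 1 from below by its average over $(z,z)$ and $(-z,z)$, and factor 2 by its average over $\pm\mathbf 1$. Bound each variable $y_i$ by its average over both states, and evaluate the remaining variables at $z$. The messages cancel again, so $\ell_m(w)\ge2L+p^{(m)}_{(P,1,0)}(w)$. Averaging over $m$ removes the sum in (2) and proves (4). In particular, $g^*\ge2L$.

Now take $w^\circ=\sum_{t,j}u_{t,j}$. At this point the regularizer equals $1/64$, and piece $(t,e,j)$ is at most $1-e+\kappa$. On the $y$ variables of example $m$, set $\delta^\circ_{1i}(y_i)=\pi_{m,i}\,y_i=-\delta^\circ_{2i}(y_i)$. Set the other messages to zero. Then $\nu\|\delta^{\circ(m)}\|^2\le192k\le H^2$, and the variables contribute zero to $\sigma_m$.

Factor 1 contributes the maximum of $\theta_1^{(m)}-\langle\pi_m,y\rangle$. There are three kinds of label.

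* A label without the bonus gives at most $2+\|\pi_m\|_1\le2+4\sqrt k\le L$.
* If $y\in\mathcal B_m$, then $\langle\pi_m,y\rangle\ge2-8r\sqrt k/n\ge1$, so the label gives at most $L+\kappa$.
* Any other label with the bonus has $e=1$ or equals $(\mathbf 1,\mathbf 1)$. By (R3) it gives at most $L+\kappa+1/64$.

Factor 2 contributes at most $\max\{L+1/64,\ 4\sqrt k\}=L+1/64$. Hence $g(w^\circ,\delta^\circ)\le2L+1/16\le g^*+\epsilon/4$. ∎

### B.3 Bounding the Number of Opened Examples

Fix the trainer's random string. Factor 2 is not random, so only calls to factor 1 carry information. Up to a constant, the unary terms in such a call equal $\langle a,y\rangle+\langle b,z\rangle$ for some $a,b\in\mathbb R^n$. We write the call as $(m,w,a,b)$.

Let $\|a\|_{(r)}$ be the sum of the $r$ largest values $|a_i|$. Say that $a$ *avoids* $v$ if $\langle a,y\rangle<\|a\|_{(r)}$ for every $y$ within Hamming distance $r$ of $v$. A call $(m,w,a,b)$ *opens* example $m$ if $a$ avoids all of its $k$ centers.

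**Lemma B.3.** *For fixed $a$ and uniform $v\in\{\pm1\}^n$,*
$$\Pr[a\text{ avoids }v]\le p_0,\qquad\Pr\big[|\langle a,v\rangle|>\|a\|_{(r)}\big]\le2p_0.$$

*Proof.* By symmetry assume $a_1\ge\dots\ge a_n\ge a_{n+1}=0$. Writing $\Sigma_j(y)=y_1+\dots+y_j$, we have
$$\langle a,y\rangle=\sum_j(a_j-a_{j+1})\Sigma_j(y),\qquad\|a\|_{(r)}=\sum_j(a_j-a_{j+1})\min\{j,r\}.$$
By the maximal form of Hoeffding's inequality, each of the events $\max_j\Sigma_j(v)>r$ and $\min_j\Sigma_j(v)<-r$ has probability at most $p_0$. Outside both events, $|\Sigma_j(v)|\le\min\{j,r\}$ for all $j$. This gives the second claim.

Suppose $\min_j\Sigma_j(v)\ge-r$. Obtain $y$ by flipping the first $r$ negative entries of $v$, or all of them if there are fewer. Then $\Sigma_j(y)=\min\{j,\Sigma_j(v)+2r\}\ge\min\{j,r\}$. So $a$ does not avoid $v$. ∎

Divide the $T$ calls into $P-1$ consecutive *segments* of length $T_0$.

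**Lemma B.4.** *With probability $1-o(1)$, each segment opens at most $\kappa M$ distinct examples.*

*Proof.* Condition on the directions and addresses. Let $\theta_1^{(m,i)}$ be the score obtained by replacing $\mathcal B_m$ with the single ball around $v_{m,i}$. Then $\theta_1^{(m)}=\max_i\theta_1^{(m,i)}$ at every label. Given a call, choose an $i$ that attains this maximum at the returned label. That label is also the first maximizer under $\theta_1^{(m,i)}$, with the same features and loss. Thus every answer can be reproduced from a single center.

Fix a segment, a starting state, and a list of $T_0$ indices in $[M]\times[k]$. Run the segment from that state, answering the $j$-th call using only the ball around the $j$-th listed center. The resulting queries depend only on the listed centers. Given these centers, each unlisted center is avoided by some query with probability at most $T_0p_0$, independently of the others. So at least $T_0$ unlisted centers are avoided with probability at most $(MkT_0p_0)^{T_0}$.

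Take a union bound over segments, states and lists. By (3), the probability that this happens in any of these runs is at most
$$P\,2^S\big((Mk)^3p_0\big)^{T_0}\le P\,2^Se^{-nT_0/(1024k)}\le n\,(2/e)^{Mn/2^{18}}=o(1).$$
Each real segment coincides with one of these runs. If it opens more than $\kappa M$ examples, it avoids more than $\kappa Mk\ge2T_0$ centers, of which at least $T_0$ are unlisted. ∎

### B.4 Hiding the Later Layers

Fix $t<P$ and $I\subseteq[M]$ with $|I|\le\kappa M$. We define what is *visible at $(t,I)$*.

* A direction $u_{s,j}$ is visible if $s<t$, or if $s=t$ and $j\in I$.
* A piece $(s,e,j)$ of example $m$ is visible if $s<t$, or if $s=t$, $j\in I\cup\{0\}$ and $e\le\mathbb 1\{m\in I\}$.

All other directions and pieces are *hidden*, as are the addresses of hidden pieces. Visible pieces involve only visible directions. The *censored oracle* at $(t,I)$ is the oracle of the training set built without the hidden pieces.

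**Lemma B.5.** *Suppose that $|x_{s,j}|\le\eta$ for all hidden directions. Then every hidden piece $l'$ of example $m$ has a visible piece $l<l'$ with $p_l^{(m)}(w)>p^{(m)}_{l'}(w)$. If $m\in I$ and $l'$ has $e=1$, then $l$ can be chosen with $e=1$.*

*Proof.* Let $\iota=\mathbb 1\{m\in I\}$. Setting the hidden $x_{s,j}$ to zero leaves visible pieces unchanged, and changes any other piece by at most $2P\eta=\gamma/2$. The offsets of distinct pieces differ by at least $\gamma$. So it suffices to prove a weak inequality with the hidden values set to zero and the offsets $\gamma l$ removed.

A hidden piece $(t,e,j)$ then equals the earlier visible piece $(t,\min\{e,\iota\},\,j\,\mathbb 1\{j\in I\})$. A piece $(s,e,j)$ with $s>t$ equals
$$1+\sum_{s'<t}(\bar x_{s'}-x_{s',m})-\iota\,x_{t,m}+\frac1M\sum_{j'\in I}x_{t,j'}.$$
Let $j^*$ maximize $x_{t,j'}$ over $j'\in I\cup\{0\}$. Since $x_{t,j^*}\ge0$ and $|I|\le\kappa M$, the last term is at most $\kappa x_{t,j^*}$. So the visible piece $(t,\iota,j^*)$ is at least as large. ∎

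Call a query $(m,w,a,b)$ *typical at $(t,I)$* if the following hold, where pieces and addresses refer to example $m$.

* **(T1)** $|x_{s,j}|\le\eta$ for all hidden directions.
* **(T2)** For every visible $l$, hidden $l'>l$, $z\in Z^{(m)}_{l'}$ and $f\in\{b,b+a,b-a\}$, some $z'\in Z^{(m)}_l$ satisfies $\langle f,z'\rangle\ge\langle f,z\rangle$.
* **(T3)** $|\langle a,z\rangle|\le\|a\|_{(r)}$ for every hidden address $z$.
* **(T4)** The $z$ part of the censored answer is not a hidden address.

**Lemma B.6.** *Let the training set be regular and the query typical at $(t,I)$. Suppose that $m\in I$, or that the query does not open $m$. Then the true and censored oracles give the same answer.*

*Proof.* The two training sets agree on all labels whose $z$ part is not a hidden address. By (T4), the censored answer is the first maximizer among these labels. It remains to show that, under the true score and the query's unary terms, each label $(y,z)$ with a hidden address is strictly beaten by one of them.

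Let $l'$ own $z$, and take $l$ from Lemma B.5. In each case below, (T2) supplies $z'\in Z_l^{(m)}$.

1. Suppose $(y,z)$ earns no bonus, or $y\in\mathcal B_m$. Take $f=b$ and the label $(y,z')$.
2. Otherwise $y=\pm z$ and $l'$ has $e=1$. If $m\in I$, take $f=b\pm a$ and the label $(\pm z',z')$, with the same sign. This label earns the bonus because $l$ has $e=1$.
3. In the remaining case $y=\pm z$ and $m\notin I$. The query does not open $m$, so some $y'\in\mathcal B_m$ has $\langle a,y'\rangle\ge\|a\|_{(r)}$. By (T3) this is at least $\langle a,y\rangle$. Take $f=b$ and the label $(y',z')$.

In every case neither the bonus nor the sum of unary terms decreases, and the value of the piece strictly increases. ∎

### B.5 Completing the Proof

A *schedule* is a sequence $(I_1,\dots,I_{P-1})$ of subsets of $[M]$, each of size at most $\kappa M$. There are at most $2^{MP}$ schedules. The *censored run* of a schedule answers the calls of segment $t$ with the censored oracle at $(t,I_t)$.

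Fix a schedule. Anything visible in one segment remains visible later. So a query in segment $t$ of the censored run, and its answer, depend only on the centers and on the directions and lists visible at $(t,I_t)$. They are independent of the hidden directions and lists. For each query, this gives the following bounds.

* By Hoeffding's inequality, (T1) fails with probability at most $2MP\exp(-D\eta^2/(2B^2))$.
* The probability that (R2) holds and (T2) fails is at most $3\Lambda^2\cdot2n^2/Q$. Here we apply (R2) to the visible lists and use $|Z^{(m)}_{l'}|\le|Z^{(m)}_l|/Q$.
* By Lemma B.3, (T3) fails with probability at most $2Wp_0$.
* (T4) fails with probability at most $W2^{-n}$.

The output $\hat w$ of the censored run is independent of $u_{P,1},\dots,u_{P,M}$. So the first bound also applies to the event that $\|\hat w\|\le B$ and $|\langle u_{P,j},\hat w\rangle|>\eta$ for some $j$.

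Sum these bounds over all schedules, queries and outputs. By the choice of $D$, the terms of the first kind contribute at most $1/100$. Those of the second kind contribute at most $6/n$, and the rest contribute $o(1)$ by (3). Together with Lemmas B.1 and B.4, for large $C_0$ all of the following hold with probability at least $9/10$:

1. The training set is regular.
2. Each segment of the real run opens at most $\kappa M$ examples.
3. Every query of every censored run is typical.
4. Every censored output has $\|\hat w\|>B$ or $\bar x_P\le\eta$.

On this event, let $I_t$ be the set of examples opened in segment $t$ of the real run. These sets form a schedule. By Lemma B.6 and induction over the calls, the real run coincides with the censored run of that schedule. So the real output satisfies item 4.

If $\|\hat w\|>B\ge7R/\lambda$, then $\frac\lambda2\|\hat w\|^2\ge49K\epsilon/2\ge1$. Otherwise $\bar x_P\le\eta$. In both cases Lemma B.2 gives
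$$\Phi(\hat w)-g^*\ge\tfrac78-\eta>\tfrac34=3\epsilon.$$
The probability bound holds for every random string of the trainer. By averaging, there is a regular training set on which the trainer fails with probability at least $9/10$. ∎

## C Proof of Theorem 5.1

We apply a standard follow-the-leader estimate to both loops.

**Lemma C.1.** *Let $\varrho$ be a quadratic with Hessian $\mu I$, where $\mu>0$, and let $F_t(x)=\sum_{i\le t}i\,(\langle f_i,x\rangle+\varrho(x))$. If $\nabla F_t(x_t)=te_t$ for all $t\le U$, then*
$$\sum_{t\le U}t\big(\langle f_t,x_t\rangle+\varrho(x_t)\big)\le\min F_U+\frac1\mu\sum_{t\le U}\|e_t\|^2.$$

*Proof.* We have $F_t(x_t)-\min F_t=t^2\|e_t\|^2/(2\mu A_t)\le\|e_t\|^2/\mu$. Also $F_t(x_t)\ge\min F_{t-1}+t(\langle f_t,x_t\rangle+\varrho(x_t))$, with $F_0=0$. Sum over $t$. ∎

**One visit.** Consider step 2(d) in round $t$. Write $m=m_t$ and $\tau=\tau_t$. Let $s$ and $s^+$ be the values of $s_m$ before and after the round, and set
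$$\omega_j=j/A_J,\qquad e_t=\bar\psi-s,\qquad\xi_t=(w_t-\bar z)/\tau.$$
Then $s^+=s+\xi_t/2=\frac12\big(s+\sum_j\omega_j\bar\psi_{j-1}\big)$. By induction, $\|s_m\|\le R$ at all times. It follows that $\|w_t\|\le3R/\lambda$ and $\|z_j\|\le3R/\lambda+2R\tau\le7R/\lambda$.

Apply Lemma C.1 to the inner loop, with $\varrho(z)=\frac1{2\tau}\|z-w_t\|^2-\langle s,z\rangle$ and linear terms $\psi_j$. Since $\nabla\varrho(z_j)=-\bar\psi_{j-1}$, we have $\nabla F_j(z_j)=j(\psi_j-\bar\psi_{j-1})$. Dividing by $A_J$ and using the convexity of $\varrho$ gives
$$\sum_j\omega_j\langle\psi_j,z_j\rangle+\varrho(\bar z)\le\langle e_t,w_t\rangle-\frac\tau2\|e_t\|^2+\frac{8\tau R^2}J.$$
Direct substitution shows that
$$\varrho(\bar z)=-\langle s,w_t\rangle+\tau\Big(\|s^+\|^2-\|s\|^2+\tfrac14\|\xi_t\|^2\Big).$$
Let $\delta_j$ be the messages used at inner step $j$, and let $\sigma_m^\circ=\sigma_m(w^\circ,\delta^{\circ(m)})$. By convexity,
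$$\ell_m(\bar z)-\sigma_m^\circ\le\sum_j\omega_j\big(\langle\psi_j,z_j-w^\circ\rangle+\langle\chi_j,\delta_j-\delta^{\circ(m)}\rangle\big).$$
Combine the three displays, multiply by $t$, and use $t\tau=2/\lambda$. With $E_t=\sum_jt\omega_j\langle\chi_j,\delta_j-\delta^{\circ(m)}\rangle$, we obtain
$$t\big(\ell_m(\bar z)-\sigma_m^\circ\big)\le t\langle\bar\psi,w_t-w^\circ\rangle+E_t+\frac1\lambda\Big(2\|s\|^2-2\|s^+\|^2-\|e_t\|^2-\frac{\|\xi_t\|^2}2+\frac{16R^2}J\Big).\tag{5}$$

**The messages.** Because replay is exact, each example's messages follow one uninterrupted run of online gradient descent from zero. Expand $\|\delta-\delta^{\circ(m)}\|^2$ along these runs, and use $\sum_j\omega_j^2\le2/J$ and $\sum_tt^2\le V^3$. This gives
$$\sum_tE_t\le\frac{MH^2}{2\zeta\nu}+\frac{2\zeta\nu V^3}J=2H\sqrt{MV^3/J}.\tag{6}$$

**The outer loop.** Apply Lemma C.1 with $\varrho=\frac\lambda2\|\cdot\|^2$ and $f_t=\bar s+e_t$, where $\bar s$ is taken at the start of round $t$. Step 2(a) gives $\nabla F_t(w_t)=te_t$, so
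$$\sum_tt\Big(\langle f_t,w_t-w^\circ\rangle+\frac\lambda2\|w_t\|^2-\frac\lambda2\|w^\circ\|^2\Big)\le\frac1\lambda\sum_t\|e_t\|^2.\tag{7}$$
Given the past, $w_t$ is fixed and $f_t-\bar\psi=\bar s-s_{m_t}$ has mean zero. Sum (5) over $t$, use (6) and (7), and take expectations. The terms $\|e_t\|^2$ cancel, and the terms $\|s\|^2-\|s^+\|^2$ telescope to a nonpositive number. With $X=\mathbb E\sum_t\|\xi_t\|^2$, we get
$$\mathbb E\sum_tt\Big(\frac\lambda2\|w_t\|^2+\ell_{m_t}(w_t-\tau_t\xi_t)\Big)\le A_V\,g(w^\circ,\delta^\circ)-\frac X{2\lambda}+\frac{16R^2V}{\lambda J}+2H\sqrt{\frac{MV^3}J}.\tag{8}$$

**Passing to the average.** Let $\xi_{t,m}$ be the value that $\xi_t$ would take if $m_t=m$. It is determined by the past. So $\ell_{m_t}(w_t-\tau_t\xi_t)$ in (8) may be replaced by $\frac1M\sum_m\ell_m(w_t-\tau_t\xi_{t,m})$. Each $\ell_m$ is convex and $R$-Lipschitz. The left side of (8) is therefore at least
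$$A_V\,\mathbb E\,\Phi(\bar w)-\frac{2R}{\lambda M}\sum_m\mathbb E\Big\|\sum_t\xi_{t,m}\Big\|.\tag{9}$$
Writing $s_m^{\rm end}$ for the final value of $s_m$, we have
$$\sum_t\xi_{t,m}=2Ms_m^{\rm end}+\sum_t\big(1-M\,\mathbb 1\{m_t=m\}\big)\xi_{t,m}.$$
The last sum is a martingale with mean square $(M-1)\sum_t\mathbb E\|\xi_{t,m}\|^2$. The average of this quantity over $m$ is $(M-1)X$. So the subtracted term in (9) is at most
$$\frac{2R}\lambda\big(2MR+\sqrt{MX}\big)\le\frac{6MR^2}\lambda+\frac X{2\lambda}.$$
The terms in $X$ cancel against (8). Dividing by $A_V\ge V^2/2$ and using (A2) proves the error bound.

**Oracle calls.** Round $t$ replays $(t-1)/M$ visits in expectation, and a visit costs at most $qJ$ calls. The expected total is at most $qVJ(1+V/M)$. Now choose
$$V=\big\lceil7\sqrt{MK}\big\rceil,\qquad J=\big\lceil(128K+256MN)/V\big\rceil.$$
Each of the last three error terms is then at most $\epsilon/4$. For $M\le K\le MN$, we have $VJ=O(MN)$ and $1+V/M=O(\sqrt{K/M})$. This gives $O(qN\sqrt{MK})$ calls. ∎

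## D Proof of Corollary 5.2

In Appendix B, each feature coordinate is a fixed scale factor times one of
$$0,\quad\pm\tfrac1M,\quad\pm\big(1-\tfrac1M\big),\quad\pm1,\quad\pm\kappa,\quad\pm(1-\kappa).$$
Take these as the known set of values. The hard training sets then belong to the class, and Corollary 4.2 gives the lower bound.

For the upper bounds, run Algorithm 1 with $V$ and $J$ as in Appendix C. Its state can be stored without rounding. The message vector is $\zeta/A_J$ times an integer vector with entries of magnitude at most $(VJ)^2$, so it takes $O(\nu\ln(MN))$ bits. The labels collected while computing one subgradient take $O(\nu)$ bits.

Every vector in $\mathbb R^d$ used by the algorithm is determined by the indices $m_t$ and by the feature vectors returned in step 2(d). There are at most $2VJ$ of these feature vectors, and each takes $4d$ bits. Storing them, the indices and the loop counters takes $O(MN(d+\ln M))$ bits. This is polynomial in $M$ and $N$ and independent of $n$, so it is at most $\nu$ under the hypothesis of the corollary.

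Thus $O(\nu\ln(MN))$ bits suffice for $O(N\sqrt{MK})$ expected calls. With $O(M\nu\ln(MN))$ bits, all messages can be stored and step 2(c) omitted, which leaves at most $2VJ=O(MN)$ calls. ∎
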